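\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\LTLf}{\textsc{ltl}$_f$}
\newcommand{\cl}[1]{\ensuremath{\mathrm{#1}}}
\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\CompAS}{\mathsf{Comp}^{=1}}
\newcommand{\Seq}{\mathsf{Seq}}
\newcommand{\Cert}{\mathit{Cert}}
\newcommand{\Reg}{\mathit{Reg}}
\newcommand{\Work}{\mathit{Work}}
\newcommand{\Main}{\mathit{Main}}
\newcommand{\Alarm}{\mathit{Alarm}}
\newcommand{\Tok}{\mathit{Tok}}
\newcommand{\Run}{\mathit{Run}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\st}{\mathsf{start}}
\newcommand{\jn}{\mathsf{join}}
\newcommand{\op}{\mathsf{open}}
\newcommand{\lm}{{\vdash}}
\newcommand{\rmk}{{\dashv}}
\newcommand{\T}{\mathcal{T}}

\title{The Complexity Spectrum of Service Composition\\ for Fixed \LTLf\ Task Specifications}
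\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how hard it is to orchestrate a community of services when the task, a formula of Linear Temporal Logic on finite traces (\LTLf), is fixed. For every positive nondecreasing function $g$ computable in polynomial time in unary, we construct a task whose composition problem is complete for $\bigcup_c \cl{DTIME}(n^{c\,g(n^c)})$. The input is an arbitrary community of nondeterministic services, or of stochastic services if success is required with probability one. It follows, with no complexity assumption, that fixed tasks form an infinite hierarchy between \cl{P} and \cl{EXPTIME}, and that the set of tractable tasks is $\Sigma^0_2$-complete. For sequential services, each of which executes a single word, we prove that every nontrivial problem in \cl{NP} is polynomial-time equivalent to the composition problem of some fixed task.
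\end{abstract}

\section{Introduction}

Service composition builds new behaviour out of components that were designed separately. In the Roman Model \cite{roman}, the components are finite state machines that never communicate, and an orchestrator decides which of them acts next. De Giacomo, Favorito and Silo \cite{source} introduced a task-oriented version, in which the orchestrator also picks the actions. It must produce a sequence satisfying an \LTLf\ formula and leave every service in a final state. Their algorithms, for nondeterministic and for stochastic services, are exponential in the number of services, and for the nondeterministic case they conjecture that their bounds are exact.

In applications such as manufacturing, the task is written once while the community grows. One therefore wants to know which tasks really require the exponential cost. The natural hope is a dichotomy with a decidable criterion, as for finite-domain constraint satisfaction \cite{bulatov,zhuk}. After all, the only link between the services is one fixed finite automaton, which cannot even see which service performs an action.

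In this paper, we show that there is neither a dichotomy nor a criterion. Take any positive nondecreasing $g$ that is computable in polynomial time in unary. We construct a task whose composition problem is complete for
\[
\T_g=\bigcup_{c\ge1}\cl{DTIME}\big(n^{c\,g(n^c)}\big),
\]
both for nondeterministic services and for stochastic services with success probability one (Theorem~\ref{thm:spectrum}). These classes include \cl{P}, \cl{EXPTIME}, and $\cl{DTIME}(2^{O(\log^d n)})$ for every integer $d\ge2$. We determine exactly when one of these problems reduces to another, and we show that polynomial-time solvability of a task is $\Sigma^0_2$-complete. All of this is unconditional.

For sequential services, which execute a single word each, we can reproduce individual problems. Every nontrivial language in \cl{NP} is polynomial-time equivalent to the composition problem of a fixed task (Theorem~\ref{thm:universal}). Graph isomorphism, for instance, is equivalent to asking whether some given words can be interleaved into one fixed star-free language.

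The difficulty lies in the upper bounds, which must hold for all communities and not only for those produced by a reduction. We let services display Turing machine computations, and we let the orchestrator win at once if it exposes a false one. Two things work against this. Several intended services can be merged into one, so that they can no longer be compared. Moreover, the environment sees which test is being run and can resolve nondeterminism so as to pass it. The core of the paper is a protocol that withstands both.

\section{Preliminaries}

\textbf{Tasks.}
A task is an \LTLf\ formula $\varphi$ over a finite set $A$ of actions. As in \cite{source}, exactly one action holds at each instant, so $\varphi$ defines a language over $A$. A language of nonempty words is definable in \LTLf\ iff it is first-order definable, and the translation is effective \cite{ltlf}. We therefore give tasks by their languages. We only use conditions on bounded factors, on segments between delimiters, and on projections to subalphabets, combined by Boolean operations, concatenation and quantification over positions. All of these are first-order.

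\smallskip\noindent\textbf{Services.}
A service has finitely many states, an initial state, final states, and a transition relation labelled by $A$. A state \emph{enables} $a$ if it has an $a$-successor. (In \cite{source}, the other actions lead to an error state.) A \emph{stochastic} service also assigns positive rational probabilities to the $a$-successors of each state. A \emph{community} is a list of services.

An orchestrator repeatedly chooses, as a function of the history, a service and an enabled action. Only that service moves, and its successor state is chosen by the environment or at random. A finite execution is \emph{successful} if its action word satisfies $\varphi$ and all services are in final states.

To \emph{force} an event means to obtain it in every execution in the nondeterministic case, and with probability one in the stochastic case. An orchestrator \emph{wins} if it forces a successful prefix. The two meanings differ, for example when a service retries until a coin shows heads, so our proofs cover each of them. In both, a winning orchestrator still wins after any of its finite executions that has no successful prefix. In both, one can decide in polynomial time whether a target can be forced in an explicit finite arena, and randomized strategies add no power (see \cite{bk} for the stochastic case).

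Reductions are polynomial-time many-one reductions.

\smallskip\noindent\textbf{Certificates.}
We use the classical encoding of computations by words \cite{hartmanis}, in the following form.

\begin{lemma}\label{lem:cert}
Let $M$ be a deterministic one-tape machine computing a string function in polynomial time. From $M$ one can compute an alphabet $B$ with special letters $\lm,\rmk$, a subset $B_0\subseteq B$, a parity in $\{0,1\}$ for each letter, a morphism $\out$ sending each letter to an output symbol or to the empty word, a relation $V\subseteq B\times B$, and a first-order language $\Cert\subseteq B_0^+(B\setminus B_0)^+$ with the following properties.
\begin{enumerate}
\item Every $h\in\Cert$ begins with $\lm$, ends with $\rmk$, and contains these letters nowhere else. Its parities form a word in $(01)^+$.
\item Let $d$ be the number of $B_0$-letters of $h\in\Cert$, and call $h$ \emph{valid} if $(h_j,h_{j+d})\in V$ for all $j\le|h|-d$. From a valid $h$ one can read in polynomial time an input $x$, with $|x|\le|h|$ and $\out(h)=M(x)$.
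\item From $x$ one can compute in polynomial time a valid $h$ with input $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take words $\lm C_0\#C_1\cdots\#C_t\rmk$ with $t\ge1$, where the rows $C_i$ are configurations, $C_0$ is initial and $C_t$ is halting. Each letter records its parity. Each tape cell also records its two neighbours and whether it lies in the first or last row. These conditions define $\Cert$.

The set $B_0$ consists of $\lm$ and the first-row letters. The morphism $\out$ reads the output, written contiguously, from the last row. The relation $V$ says that separators lie exactly below separators, and that each cell results from the three cells above it, with a halting configuration being repeated. Valid words are then exactly the halting computations in this format. Even length is obtained by padding the rows and repeating the halting configuration.
\end{proof}

Let $\bar B$ be a disjoint copy of $B$, with the same parities and outputs. For $p\in B^*$ put $\omega(p)=\bar p_1p_1\bar p_2p_2\cdots$. A word over $B$, or over $\bar B$, has \emph{wrong parities} if its parities are not a prefix of $0101\cdots$. A \emph{fault} is a word over $B\cup\bar B$ of one of three kinds:
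\begin{itemize}
\item a \emph{parity fault}: its projection to $B$ or to $\bar B$ has wrong parities;
\item a \emph{mismatch}: $\omega(p)\,\bar b\,c$, where $b\ne c$ and $p$ contains no $\rmk$;
\item a \emph{step fault}: $\bar r\,b_1\bar c_1\cdots b_j\bar c_j$, where $j\ge1$, $r\in B_0^+$, $c_1\notin B_0$, none of $c_1,\dots,c_{j-1}$ is $\rmk$, and $(b_j,c_j)\notin V$.
\end{itemize}

\begin{lemma}\label{lem:fault}
Let $h,h'\in\Cert$.
\begin{enumerate}
\item[(a)] If $h$ is valid, no fault projects to a prefix of $h$ and to a prefix of $\bar h\bar h\cdots$.
\item[(b)] If $h$ is invalid, some step fault projects to prefixes of $h$ and $\bar h$. Before its last letter, both prefixes are proper.
\item[(c)] If $h'\ne h$, some mismatch projects to prefixes of $h'$ and $\bar h$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The parities are right because $|h|$ is even. Mismatches and step faults do not go beyond the first copy of $\bar h$. A mismatch would thus compare a letter of $h$ with itself, and a step fault would test a pair $(h_j,h_{j+d})$.
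(b) Play $\bar h$ ahead of $h$ by $d$ letters, up to a pair outside $V$.
(c) Neither word is a prefix of the other. Stop at the first difference.
\end{proof}

We also use one observation about parities. Suppose that two different services both enable a letter of $B$, or both enable a letter of $\bar B$. We call this a \emph{clash}. In a clash the orchestrator can make the parities of that projection wrong. If one of the two letters does not have the parity that is due, it plays that letter. Otherwise it plays both.

\section{Composition of Nondeterministic and Stochastic Services for a Fixed Task}

We first consider unrestricted communities. Every statement in this section holds for both meanings of ``force''.

\subsection{Fixed-Task Framework}

\begin{problem}[Composition for a Fixed Task]
Fix $\varphi$. The problem $\Comp(\varphi)$ asks whether a given community of nondeterministic services has a winning orchestrator. The problem $\CompAS(\varphi)$ asks the same for stochastic services.
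\end{problem}

Both are in \cl{EXPTIME}, by taking the product of the services with a deterministic automaton for $\varphi$. A \emph{gauge} is a nondecreasing function $g:\mathbb N\to\mathbb N_{\ge1}$ such that $1^k\mapsto1^{g(k)}$ is computable in polynomial time. For each gauge, the class $\T_g$ is closed under reductions. Our goal is a task $\varphi_g$ for which both problems are $\T_g$-complete.

Intuitively, a service must register before it works. It does so by spelling a certificate, letter by letter, together with a \emph{registrar}. The certificate states how many services are allowed. The orchestrator also wins if it shows that the two parties can disagree, that their certificate is invalid, or that there are more services than it allows. We prove that, in a community with too many services, being able to register even one of them with another gives one of these easy wins.

\subsection{Construction of the Task}

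We proceed in five steps: (1) we define the task; (2) we prove the lower bound; (3) we normalize an arbitrary community; (4) we treat orchestrators that do not start a registrar; (5) we treat those that do.

\smallskip\noindent\textbf{Step 1.}
Apply Lemma~\ref{lem:cert} to a machine for $1^k\mapsto1^{g(k)}$. Call $b\in B$ a \emph{mark} if $\out(b)=1$. A valid certificate with input $1^k$ has $g(k)$ marks, so a valid $h$ has at most $g(|h|)$ marks.

The actions are $\st,\jn,\op$, the letters of $B\cup\bar B$, and the new letters occurring in
\[
\Work=\big(\tau_0+\tau_1+\mathsf{send}\;\mathsf{recv}\,(\mathsf{put}\;\mathsf{get})^*\,\mathsf{sent}\;\mathsf{done}\big)^*\,\mathsf{acc}.
\]
This language is determined by its first letters, last letters and factors of length two, so it is first-order. A \emph{session} is a word $\jn\;\op\;\omega(h)$ with $h\in\Cert$. Let $\Reg$ consist of $\st$ followed by any number of sessions, and let $\Main=\Reg\cdot\Work$. The language $\Alarm$ consists of the following words.
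\begin{itemize}
\item[(A0)] Any single letter other than $\st$ and $\jn$.
\item[(A1)] The words in $\jn^+(B\cup\bar B)$.
\item[(A2)] The words $\jn\;\op\;w$, with $w\in(B\cup\bar B\cup\{\jn\})^*$, such that one of the following holds: $w$ contains a letter of $\bar B$; the $B$-projection of $w$ has wrong parities; $w$ ends with $\rmk$ and every mark in $w$ is immediately preceded by $\jn$.
\item[(A3)] The words in $\Reg\cdot\op$ and in $\Reg\cdot\bar B^*B$.
\item[(A4)] The words $u\;\bar\lm\;\jn\;\op\;w$, where $u\in\Reg$ and $\bar\lm\,w$ is a fault.
\end{itemize}
The task $\varphi_g$ defines $\Main\cup\Alarm\cdot A^*$. It can be computed from the machine for $g$.

We call (A4) an \emph{audit}. The early letter $\bar\lm$ commits the orchestrator to an audit before it sees the response to $\jn$. A disagreement wins in an audit and loses in a session.

\smallskip\noindent\textbf{Step 2.}
A community that respects its certificate can simulate an alternating machine.

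\begin{lemma}\label{lem:lower}
$\Comp(\varphi_g)$ and $\CompAS(\varphi_g)$ are $\T_g$-hard.
\end{lemma}
\begin{proof}
Let $L\in\cl{DTIME}(n^{c\,g(n^c)})$, let $x$ have length $n\ge2$, and put $m=g(n^c)$. For $t(n)\ge n$, deterministic time $t(n)$ is contained in alternating space $O(\log t(n))$ \cite{cks}. Hence $L$ has an alternating machine with binary branching whose work tape on $x$ consists of $m$ segments of $O(\log n)$ cells. By adding a step counter, we may assume that every branch halts.

Compute a valid certificate $h$ with input $1^{n^c}$. It has $m$ marks. One service, the registrar, executes $\st\,\bar h^m$. Each of $m$ further services executes $\jn\;\op\;h$ and then becomes the \emph{worker} for one tape segment. All states are final.

A worker stores its segment. The \emph{active} worker, initially the first, also stores the control state and both head positions. The input $x$ is built into its transitions. At an existential configuration it enables $\tau_0$ and $\tau_1$, one for each successor. At a universal configuration it enables $\tau_0$, which leads to either successor, with probability $1/2$ in the stochastic case. It enables $\mathsf{acc}$ at an accepting configuration and nothing at a rejecting one.

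When the head leaves its segment, the worker executes $\mathsf{send}\;\mathsf{put}^z\,\mathsf{sent}$ and becomes passive. The polynomially bounded number $z$ encodes the new segment, the control state and the head positions. A passive worker enables $\mathsf{recv}$ and then counts occurrences of $\mathsf{get}$, up to the largest code. It enables $\mathsf{done}$, which makes it active, exactly when the count encodes a message addressed to it. All services have polynomial size, and the words of $\Work$ that they produce are faithful accepting branches of the machine.

No alarm can occur. This is clear for (A0) and (A1). In (A2), the registrar has not started and only one certificate is open, so the $B$-projection is a prefix of $h$. The last option in (A2) would then need $m+1$ occurrences of $\jn$. After a word of $\Reg$, by induction, every service that has joined has completed $h$, and the registrar is between copies of $\bar h$. This excludes (A3), and Lemma~\ref{lem:fault}(a) excludes (A4).

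If $x\in L$, the orchestrator registers all workers and follows an accepting strategy. If $x\notin L$, then against any orchestrator some finite sequence of universal choices prevents $\mathsf{acc}$, and this sequence has positive probability.
\end{proof}

\noindent\textbf{Step 3.}
Now take an arbitrary community. In each service, compute the set $W$ of states from which that service alone can be forced into a final state. A winning orchestrator never allows a service to leave $W$ before success. Indeed, by simulating the other services, it yields a strategy that forces the given one into a final state.

We therefore reject if some initial state is outside $W$. Otherwise we delete the states outside $W$ and disable every state--action pair that may lead to one. This preserves the answer. Afterwards all services can always be driven to final states, one after another, so \emph{producing an alarm is enough to win}.

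If some initial state enables a letter other than $\st$ and $\jn$, we accept by (A0). Assume from now on that none does. A \emph{member} is a service whose initial state enables $\jn$. Let $n$ be the total number of states, and put $G=g(n^2)$. Until the first alarm or success, a winning orchestrator produces only prefixes of words in $\Main\cup\Alarm$.

\smallskip\noindent\textbf{Step 4.}
Alarms (A1) and (A2) may involve many services, so we must check that they do not create a hard problem themselves.

\begin{lemma}\label{lem:early}
One can decide in polynomial time whether some winning orchestrator begins with $\jn$.
\end{lemma}
\begin{proof}
Such an orchestrator must force (A1) or (A2). Call a state \emph{leaky} if, by playing only $\jn$ in its service, one can force a state that enables a letter of $B\cup\bar B$. If a member has a leaky initial state, the answer is yes by (A1). Assume that none has.

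A non-leaky state enables no letter of $B\cup\bar B$. If it enables $\jn$, it has a non-leaky $\jn$-successor. For member $i$, let $\kappa_i$ be the least length of a $\jn$-path of non-leaky states from the initial state to a state that does not enable $\jn$. Put $\kappa_i=\infty$ if there is no such path.

For a member $S$, let $\kappa$ be the sum of $\kappa_i$ over the other members. In the \emph{solo game} of $S$, only $S$ is played, its first action is $\jn$, and the goal is (A1) or (A2). After $\op$, the player may also insert an extra $\jn$ immediately before playing a mark, at most $\kappa$ times. Since $\kappa\le n$ or $\kappa=\infty$, this game has polynomial size. We claim that it can be won iff some winning orchestrator begins with $\jn$ in $S$.

$(\Rightarrow)$ Follow the solo strategy. Obtain each extra $\jn$ from another member $i$ that has been used fewer than $\kappa_i$ times. As long as its states have been non-leaky, it enables $\jn$. If it moves to a leaky state, force it to a state that enables some $c\in B\cup\bar B$. If $c\in\bar B$, play $c$. If $c\in B$, there is a clash, since $S$ still enables the mark. Either way we obtain (A2).

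$(\Leftarrow)$ Let $\gamma$ be such an orchestrator. For every other member $i$, we fix a maximal $\jn$-path from its initial state along which no letter of $B\cup\bar B$ is enabled, of length $\kappa_i$ if this is finite. We choose these paths so that $\gamma$ wins when the members follow them. In the nondeterministic case, any such paths through non-leaky states will do. In the stochastic case, sample the maximal $\jn$-path of each other member in advance. These paths are independent of one another and of the random choices in $S$, and with positive probability they all have the required form. Since $\gamma$ wins with probability one, Fubini's theorem gives a suitable choice.

Against these paths, until the alarm, the other members contribute only $\jn$, at most $\kappa$ times in total. Simulate them internally, and keep such a $\jn$ only if it comes after $\op$ and immediately before a mark. The deletions preserve (A1) and (A2), so this wins the solo game.
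\end{proof}

\noindent\textbf{Step 5.}
The next lemma is the heart of the construction.

\begin{lemma}\label{lem:audit}
Suppose that there are more than $G$ members and that no winning orchestrator begins with $\jn$. If some orchestrator wins, then some winning orchestrator moves at most two services up to the first alarm or success.
\end{lemma}
\begin{proof}
We first explain the idea. To survive an audit, the environment needs a path in each of two services that leaves the orchestrator no choice. It could follow either path during a session too, whatever happens in the other service. So an orchestrator that completes the session can make each service spell one particular short word. That word can then be tested, and the environment cannot adapt it to the test.

Let $\gamma$ win. It begins with $\st$ in some service $T$. Consider an execution of $\gamma$, without alarm or success so far, at which $\gamma$ moves a second service $S$ for the first time. The action must be $\jn$, and the preceding word $u$ lies in $\Reg\cdot\bar\lm$ or in $\Reg$. In the first case only (A4) remains. It permits no further $\st$ or $\jn$, so no third service moves before the alarm.

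So let $u\in\Reg$, and let $t_0$ be the state of $T$ after $u$. We show that an alarm can be forced from this point, just before the $\jn$, using only $S$ and $T$. Replacing $\gamma$ by that strategy at all such points proves the lemma.

\smallskip\noindent\emph{Safe states.}
The \emph{own} letters of $S$ are those of $B$, and the own letters of $T$ are those of $\bar B$. A state of either service is \emph{exposed} if, by playing own letters only, one can force a state that enables an own letter of the other service. All other states are \emph{safe}. A safe state enables no own letter of the other service, and each own letter that it enables has a safe successor. We use the following rule.
\begin{quote}
(R) During an audit, after $\op$, if one of $S,T$ is exposed and the other enables an own letter, then an alarm can be forced.
\end{quote}
Indeed, playing own letters in the exposed service forces a clash, and hence a parity fault.

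If $t_0$ is exposed or enables $\op$, we obtain (A3). Assume neither holds. After $u\,\jn$, no alarm or success is possible until a full session has been completed. Services other than $S$ and $T$ enable only $\st$ and $\jn$, so they cannot contribute to it. Thus $\gamma$ continues with $\op$ in $S$ after every response to $\jn$. Let $I$ be the set of states that $S$ can reach by $\jn\;\op$. Some state of $I$ is safe, since otherwise an orchestrator beginning with $\jn$ in $S$ would force (A2).

A \emph{safe run} with word $p\in B^*$ consists of a path of $S$ from $I$ labelled $p$ and a path of $T$ from $t_0$ labelled $\bar p$, both through safe states only. It is \emph{consistent} if the resulting execution, with word $u\,\jn\,\op\,\omega(p)$, follows $\gamma$. Safe runs with empty word are consistent.
\begin{quote}
$(\ast)$ Let a consistent safe run end in $(s,t)$, and let its word $p$ contain no $\rmk$. Then there is a letter $b$ such that $s$ enables $b$, $t$ enables $\bar b$, and $pb$ is a prefix of a word of $\Cert$. Moreover, every extension of the run by safe successors under $b$ and $\bar b$ is consistent.
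\end{quote}
To see this, note that $\gamma$ must continue the session with some $\bar b$. It plays this letter in $T$, because $s$ is safe. After any safe response, it must play $b$ and can do so only in $S$. For empty $p$, the letter is $b=\lm$.

A pair $(s,t)$ is \emph{rigid} if each of $s,t$ enables exactly one own letter. A safe run is \emph{rigid} if its word begins with $\lm$, contains $\rmk$ at most as its last letter, and all its pairs of states except possibly the first and the last are rigid. By induction using $(\ast)$, rigid runs are consistent. A rigid run is \emph{complete} if its word ends with $\rmk$. Its word is then in $\Cert$.

\smallskip\noindent\emph{Case 1: there is no complete rigid run.}
Play $\bar\lm$ in $T$. If $T$ becomes exposed, force (A3). Otherwise play $\jn$, $\op$ and $\lm$ in $S$. Then, while the current pair is rigid, play its letters $\bar b$ and $b$. Interrupt this procedure as soon as a service becomes exposed. Until then the two paths form a rigid run, which is not complete, so $(\ast)$ supplies all these moves. There are four possible outcomes.
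\begin{itemize}
\item We reach a safe pair that is not rigid. By $(\ast)$ both states enable an own letter, and one of them enables two. We play $\bar b$ and $c$ with $b\ne c$, obtaining a mismatch.
\item $T$ becomes exposed on playing $\bar b$. Then $S$ still enables $b$, and (R) applies.
\item $S$ becomes exposed. If this happens on playing $b$, then $S$ also had a safe $b$-successor. If it happens on playing $\op$, then $I$ also has a safe state, which has a safe $\lm$-successor. In both cases some rigid run ends in the current state of $T$. It is not complete, so by $(\ast)$ this state enables an own letter, and (R) applies.
\item The procedure goes on forever. Then the two paths are also those of an execution of $\gamma$ that never finishes its session. In the nondeterministic case this is impossible. In the stochastic case both strategies sample the same transitions along these paths, so it has probability zero.
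\end{itemize}

\noindent\emph{Case 2: there is a complete rigid run.}
Take a shortest one, with word $h$. Its intermediate pairs are distinct, so $|h|\le n^2$. We claim:
\begin{quote}
$(\ast\ast)$ Every safe path of $S$ from $I$ labelled by a proper prefix of $h$ ends in a state that enables the next letter of $h$. The same holds for $T$, $t_0$ and $\bar h$.
\end{quote}
Pair the given path of $S$ with the equally long prefix of the $T$-path of the rigid run. At each step, the letter supplied by $(\ast)$ is the next letter of $h$: at the first step it is $\lm$, and later $T$ enables no other own letter. By induction the paired run is consistent, and one more application of $(\ast)$ gives the claim. For $T$, pair its path with the $S$-path of the rigid run in the same way.

Suppose that $h$ is valid. Then it has at most $G$ marks. From the initial state of the community, play $\jn\;\op\;h$ in $S$, and before each mark play $\jn$ in a member not used before. There are enough members. By $(\ast\ast)$ this is possible while $S$ is safe. If $S$ becomes exposed, force a letter of $\bar B$ instead. Either way we obtain (A2), contrary to the hypothesis.

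Hence $h$ is invalid. After $u$, play the step fault of Lemma~\ref{lem:fault}(b), inserting $\jn\;\op$ in $S$ after its first letter $\bar\lm$. By $(\ast\ast)$ this is possible while both services are safe, and it ends in (A4). If $T$ is exposed after the first letter, force (A3). If a service first becomes exposed later, before the end, then the other is safe and has spelled a proper prefix of its word. It enables an own letter by $(\ast\ast)$, so (R) applies.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:spectrum}
For every gauge $g$, both $\Comp(\varphi_g)$ and $\CompAS(\varphi_g)$ are complete for $\T_g=\bigcup_{c\ge1}\cl{DTIME}(n^{c\,g(n^c)})$.
\end{theorem}
\begin{proof}
Hardness is Lemma~\ref{lem:lower}. For membership, perform Step 3, and accept if the test of Lemma~\ref{lem:early} succeeds. Otherwise, accept iff an alarm or success can be forced while moving at most $G+1$ services in each execution.

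Acceptance clearly implies that some orchestrator wins. Conversely, suppose that one wins and that we reach the last test. If there are at most $G$ members, the restriction is harmless, because $\st$ occurs at most once in a word of $\Main\cup\Alarm$. If there are more, Lemma~\ref{lem:audit} applies, and $2\le G+1$.

A position of the restricted game consists of a state of a fixed deterministic automaton and the states of the at most $G+1$ services that have moved. There are $O((n+1)^{G+1})$ positions. On inputs of size $N$, the algorithm thus takes time $N^{O(g(N^2))}$.
\end{proof}

\noindent\textbf{Computational cost.}
Deterministic time classes can be separated by diagonalization \cite{hs}, so we can compare these problems exactly. Both corollaries hold for $\CompAS$ as well, with the same proofs.

\begin{corollary}\label{cor:order}
For gauges $g$ and $g'$, the problem $\Comp(\varphi_g)$ reduces to $\Comp(\varphi_{g'})$ iff there is $c$ such that $g(k)\le c\,g'(k^c)$ for all large $k$. In particular, $\Comp(\varphi_g)$ is in \cl{P} iff $g$ is bounded. It is \cl{EXPTIME}-complete iff $g(k)\ge k^\varepsilon$ for some $\varepsilon>0$ and all large $k$.
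\end{corollary}
\begin{proof}
By Theorem~\ref{thm:spectrum}, a reduction exists iff $\T_g\subseteq\T_{g'}$. The inequality implies this inclusion.

Conversely, let $D$ consist of the padded machine codes $w$ such that the machine rejects $w$ within $|w|^{g(|w|)}$ steps. Then $D\in\T_g$. A machine deciding $D$ must take more than $k^{g(k)}$ steps on its own padded code of length $k$, for every large $k$. So $D\in\T_{g'}$ implies the inequality.

For the last two claims, compare $g$ with the gauges $1$ and $k+1$, whose classes are \cl{P} and \cl{EXPTIME}.
\end{proof}

\begin{corollary}\label{cor:undec}
The set of tasks $\varphi$ with $\Comp(\varphi)\in\cl{P}$ is $\Sigma^0_2$-complete. Membership remains undecidable under the promise that $\Comp(\varphi)$ is in \cl{P} or \cl{EXPTIME}-complete.
\end{corollary}
\begin{proof}
A task is in the set iff some polynomially clocked machine agrees with the product construction on all communities. This is a $\Sigma^0_2$ condition.

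Given a machine $Z$, let $g(k)$ be one plus the number of inputs $y\le k$ on which $Z$ halts within $k$ steps. This is a gauge, and $\varphi_g$ is computable from $Z$. It is bounded iff the domain of $Z$ is finite, which is a $\Sigma^0_2$-complete property \cite{soare}. For the promise version, let $g(k)=k+1$ if $Z$ halts on the empty input within $k$ steps, and $g(k)=1$ otherwise. Apply Corollary~\ref{cor:order} in both cases.
\end{proof}

\section{Composition of Sequential Services for a Fixed Task}

We now restrict the services and obtain a finer result, in which a fixed task reproduces an individual problem.

\subsection{Sequential Services Framework}

A service is \emph{sequential} if it is a single path whose last state is its only final state. We identify it with the word on that path. The orchestrator chooses only how to interleave, or \emph{shuffle}, the words.

\begin{problem}[Sequential Composition for a Fixed Task]
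Fix $\varphi$. The problem $\Seq(\varphi)$ asks whether a given list of words has a shuffle satisfying $\varphi$.
\end{problem}

This problem is in \cl{NP}. Fix a language $L\in\cl{NP}$ that is \emph{nontrivial}, meaning that neither $L$ nor its complement is empty. Fix also a reduction of $L$ to 3-SAT, which maps $x$ to a formula $\psi_x$ with variables $1,\dots,\nu$, where $\nu\ge1$.

We cannot hope to recognize exactly the intended instances by alarms. If two words are replaced by one of their shuffles, no new behaviour appears, so no new alarm does. Yet such merging restricts the solutions, which could make the problem harder than $L$. We arrange that the relative order of \emph{any two} intended words reveals the entire satisfying assignment, up to four candidates. Merged instances then become easy.

\subsection{Construction of the Task}

We proceed in four steps: (1) we encode $\psi_x$ by a table; (2) we define the task; (3) we reduce $L$ to it; (4) we reduce it to $L$.

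\smallskip\noindent\textbf{Step 1.}
A \emph{gate} is a pair $(X,k)$, where $X$ is a set of variables and $k\in X$. We use the following list of gates: first $(\{i\},i)$ for every $i$; then $(\{i,j,k\},k)$ for every triple $(i,j,k)$ of not necessarily distinct variables; finally $(\{i\},i)$ for every $i$ again.

Number the gates containing variable $i$ by $0,\dots,N_i$. Each of the two literals $\ell$ of $i$ has \emph{tokens} $(\ell,1),\dots,(\ell,N_i)$, and $u_\ell$ lists them in this order. The pairs $((\ell,t),(\ell,t'))$ with $t'\le t$ are \emph{forbidden}.

Fix an order on literals. A gate $(X,k)$ has one \emph{alternative} for each assignment to $X$ that satisfies all clauses whose variables lie in $X$. The alternative is a list of tokens. If the gate has number $t$ for a variable $i\in X$, and a literal $\ell$ of $i$ has value $v\in\{0,1\}$, the list contains $(\ell,t+v)$. Indices $0$ and $N_i+1$ are omitted, which affects only the first and last $\nu$ gates. The list is sorted by increasing literal if $k$ is true, and by decreasing literal otherwise.

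A satisfying assignment $y$ selects one alternative in each gate. Their concatenation $w_y$ is a shuffle of the words $u_\ell$.

\begin{lemma}\label{lem:gates}
(a) If a choice of one alternative per gate uses no token twice, then it is selected by a satisfying assignment.
(b) Given the projection of $w_y$ to the tokens of two distinct literals, one can compute in polynomial time at most four assignments, one of which is $y$.
\end{lemma}
\begin{proof}
(a) Suppose that a variable changes value between its gates $t$ and $t+1$. Then one of its literals $\ell$ changes from $1$ to $0$, and $(\ell,t+1)$ is used twice. So all alternatives agree with one assignment. Every clause is checked in some gate.

(b) Try the four possible values of the two literals, whose variables we call $i$ and $j$. These values determine their tokens in each gate. For every $k$, the order of their two tokens in the gate for $(i,j,k)$ gives the value of $k$.
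\end{proof}

\noindent\textbf{Step 2.}
Write the tokens as distinct polynomially long words of $\Tok=[\,1^*\,]$, over a new alphabet $\Theta=\{[\,,1,]\}$. Let $M$, on input $x$, print the forbidden pairs and then the gates, with punctuation delimiting pairs, gates and alternatives. Apply Lemma~\ref{lem:cert} to $M$.

A printed token occupies consecutive letters $b_1\cdots b_j$ of a certificate. It is \emph{echoed} in a word if these letters occur there as the factor $b_1\out(b_1)\cdots b_j\out(b_j)$.

The actions are $A=B\cup\bar B\cup\Theta$. Let $\Run$ consist of the words over $\bar B\cup\Theta$ whose $\bar B$-projection lies in $\overline{\Cert}$, and whose $\Theta$-letters are exactly the echoes of the tokens of one alternative from each printed gate. Put $\Main=\Cert^*\cdot\Run$.

There are three types of \emph{blocks}: \emph{headers} in $\Cert$, \emph{scripts} in $\overline{\Cert}$, and tokens in $\Tok$. Each type has its own alphabet, and an opening and a closing letter that occur nowhere else in a block. A word \emph{strays} if its projection to one of the three alphabets begins with zero or more whole blocks followed by a letter other than the opening letter. Let $\Alarm$ consist of the words satisfying one of the following conditions.
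\begin{itemize}
\item[(S1)] The word is nonempty and its first letter is not $\lm$.
\item[(S2)] The word strays.
\item[(S3)] Without its $\Theta$-letters, the word lies in $\Cert^*f$, where $f$ is a mismatch or step fault containing each of $\lm,\bar\lm$ at most once.
\item[(S4)] Without its $\bar B$-letters, the word lies in $\Cert^*v$, where $v$ begins with its only $\lm$, the $\Theta$-projection of $v$ lies in $\Tok^*$, and both tokens of some printed forbidden pair are echoed in $v$.
\end{itemize}
The task $\varphi_L$ defines $\Main\cup\Alarm\cdot A^*$.

\begin{lemma}\label{lem:blocks}
Let $w$ be a prefix of a shuffle of words that do not stray. Then $w$ does not stray. Suppose that the projection of $w$ to one of the three alphabets consists of whole blocks followed by a word $z$ with at most one opening letter. Then each of these blocks comes from a single input word, and so does $z$.
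\end{lemma}
\begin{proof}
Fix a type, and suppose that each input word has so far contributed only whole blocks of that type. The next letter of that type is an opening letter, since its word would otherwise stray. For the same reason, no other word contributes a letter of that type before the next opening letter. Both claims follow by induction on the number of blocks.
\end{proof}

\noindent\textbf{Step 3.}
Given $x$, compute a valid certificate $h$ with input $x$. Let $U_x$ consist of the word $h\bar h$ and the words $h\,u_\ell$ for all literals $\ell$.

\begin{lemma}\label{lem:forward}
$U_x\in\Seq(\varphi_L)$ iff $x\in L$.
\end{lemma}
\begin{proof}
Every word begins with $\lm$ and none strays, so (S1) and (S2) are impossible. By Lemma~\ref{lem:blocks}, the fault in (S3) would project to prefixes of $h$ and $\bar h$, contradicting Lemma~\ref{lem:fault}(a). In (S4), the pair would be printed in $h$ and so would really be forbidden. But each token comes from a single word, and the tokens of each literal come in increasing order. So no alarm is possible.

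A shuffle in $\Main$ uses each token once, so $\psi_x$ is satisfiable by Lemma~\ref{lem:gates}(a). Conversely, if $y$ satisfies $\psi_x$, play all headers and then the script, echoing $w_y$.
\end{proof}

\noindent\textbf{Step 4.}
It remains to handle arbitrary lists of words.

\begin{lemma}\label{lem:backward}
Given a list $U$ of words, one can in polynomial time either decide whether $U\in\Seq(\varphi_L)$, or compute $x$ such that $U\in\Seq(\varphi_L)$ iff $x\in L$.
\end{lemma}
\begin{proof}
Discard empty words. Lists of at most three words are solved by the product construction, so assume that there are at least four.

\smallskip\noindent\emph{Finding alarms.}
Accept if some word strays or does not begin with $\lm$. Otherwise (S1) and (S2) are impossible, and Lemma~\ref{lem:blocks} applies.

If (S3) or (S4) can be produced, then it can be produced by at most three of the words. For (S3), keep the words supplying the two projections of $f$. For (S4), keep those supplying the $B$-projection of $v$ and the two echoes. The other words contribute only whole headers, other whole tokens, and letters that the condition ignores. Deleting their contributions preserves the condition. We therefore test all triples by the product construction, and accept if one can produce an alarm. Otherwise only $\Main$ remains.

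\smallskip\noindent\emph{Reading the input.}
By Lemma~\ref{lem:blocks}, a shuffle in $\Main$ requires the following. Every word lies in $\Cert^+(\bar B\cup\Theta)^*$ and has its $\Theta$-projection in $\Tok^*$. Exactly one word $T$ contains letters of $\bar B$, and these form a single script $\bar h$. Reject if this fails.

Let $h'$ be the first header of any word other than $T$. Suppose that $h'\ne h$, or that $h'=h$ is invalid. We could then play the headers of $T$ followed by the fault from Lemma~\ref{lem:fault}(c) or (b), playing the $\Theta$-letters of $T$ as they come. This would be (S3). Hence $h$ is valid, with some input $x$, and every word other than $T$ begins with $h$.

\smallskip\noindent\emph{Locating the tokens.}
Let $(p,p')$ be a forbidden pair. Suppose that $p$ occurs before $p'$ in one word, or that they occur in two different words. Choose a further word, different from these and from $T$. Play all headers of the one or two words containing $p,p'$, and then advance the first header of the further word to this pair. Advance the word containing $p$ up to $p$ and echo it. Then do the same for $p'$. Any $\bar B$-letters are played as they come. This would be (S4).

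Among two tokens of one literal, at least one order is forbidden. So all occurrences of tokens of a literal lie in one word, in strictly increasing order. By Lemma~\ref{lem:gates}(a), every shuffle in $\Main$ consists of the headers followed by the word $r_y\in\Run$ that has script $\bar h$ and echoes the alternatives selected by some satisfying assignment $y$. Reject unless the tokens in $U$ are exactly those of all the $u_\ell$.

Call the script and the words $u_\ell$ the \emph{parts}. Each part now lies entirely in one input word. Given $y$, each letter of $r_y$ therefore has a determined owner. We can test in polynomial time whether $U$ produces $r_y$, by comparing each word, after its headers, with the letters that it owns.

\smallskip\noindent\emph{Deciding.}
If no word contains two parts, then $U$ produces $r_y$ for every satisfying $y$, and we return $x$. If a word contains $u_\ell$ and $u_{\ell'}$ with $\ell\ne\ell'$, Lemma~\ref{lem:gates}(b) leaves at most four candidates for $y$, and we test them. Finally, suppose that a word contains the script and $u_\ell$, where $\ell$ is a literal of $i$. For each $k$, the position of the token of $\ell$ inside the printed gate for $(i,i,k)$ identifies the echoed alternative, and hence the value of $k$. This leaves at most one candidate, which we test.
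\end{proof}

\begin{theorem}\label{thm:universal}
For every nontrivial $L\in\cl{NP}$, there is an \LTLf\ task $\varphi_L$ such that $L$ and $\Seq(\varphi_L)$ are equivalent under polynomial-time many-one reductions.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:forward} reduces $L$ to $\Seq(\varphi_L)$. Lemma~\ref{lem:backward} gives the converse reduction: when it decides the instance, output a fixed member or nonmember of $L$.
\end{proof}

\section{Example}

Take $g(k)=\lceil\log_2(k+2)\rceil$. By Theorem~\ref{thm:spectrum} and Corollary~\ref{cor:order}, composition for $\varphi_g$ takes time $N^{O(\log N)}$ on every community of size $N$, and it is neither in \cl{P} nor \cl{EXPTIME}-hard. The gauges $g,g^2,g^3,\dots$ give a strictly increasing sequence of such problems.

To see the role of the registrar, try to defeat this task with a large community. Let each member be as in Lemma~\ref{lem:lower}, except that on $\op$ the environment chooses between a valid certificate $h$ and an invalid one $h'$ with very many marks. If the orchestrator counts members through (A2), the environment chooses $h'$. If it looks for a step fault, the environment chooses $h$. Both tests fail.

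Suppose first that the registrar spells only copies of $\bar h$. Then the environment chooses $h'$ in a session, and the orchestrator is stuck before any work begins. Suppose instead that the registrar lets the orchestrator choose between $\bar h$ and $\bar h'$. Then every session can be completed, but the orchestrator can also choose the wrong word in an audit and win immediately. In neither case does the answer depend on what the workers compute. Lemma~\ref{lem:audit} shows that more elaborate communities fare no better.

\section{Related Works}

We discuss the literature on composition first, and then that on shuffles and complexity classifications.

\smallskip\noindent\textbf{Service composition.}
Our model is that of De Giacomo, Favorito and Silo \cite{source}, who give exponential-time procedures and treat the formula as part of the input. Muscholl and Walukiewicz \cite{mw} prove \cl{EXPTIME}-hardness for the classical Roman Model, where a target service is part of the input. Distributing the tape of an alternating machine over independent services, as in Lemma~\ref{lem:lower}, goes back to their work. What is new in Theorem~\ref{thm:spectrum} is the matching upper bound for every gauge, over all communities.

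\smallskip\noindent\textbf{Shuffles and classifications.}
Warmuth and Haussler \cite{wh} prove \cl{NP}-completeness of deciding whether a word is a shuffle of given words. The closest work to ours is by Amarilli and Paperman \cite{ap}, whose constrained shuffle problem is $\Seq$ for an arbitrary fixed regular language. They identify tractable and hard cases, and prove an effective dichotomy for a coarser problem on counter-free semiautomata. Their Conjecture~2.3 states in part that each constrained shuffle problem is in \cl{NL} or \cl{NP}-complete. Theorem~\ref{thm:universal} shows that these problems in fact occupy every nontrivial many-one degree of \cl{NP}, including Ladner's intermediate degrees \cite{ladner} if $\cl{P}\ne\cl{NP}$.

Several ingredients are borrowed. Enlarging a language so that unwanted instances become trivially positive appears in \cite[Propositions 4.4, 4.5 and 5.1]{ap}, and matching two copies of an alphabet appears in \cite[Proposition 3.1]{ap}. Detecting invalid computations by local errors is classical \cite{hartmanis}. Storing a value as the offset of a word is also used by Bodlaender and Mallem \cite{bm}. In form, Theorem~\ref{thm:universal} follows the results of Feder and Vardi \cite{fv} on fragments of existential second-order logic and of Bodirsky and Grohe \cite{bg} on infinite-domain constraint satisfaction. We know of no earlier counterpart of the audit argument of Lemma~\ref{lem:audit}, or of the treatment of merged words through Lemma~\ref{lem:gates}(b).

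\section{Discussion and Conclusion}

We have shown that a fixed \LTLf\ task can set the cost of composition at any level $\T_g$ between polynomial and exponential time. An exponential cost, as in \cite{source}, is unavoidable for some tasks and avoidable for others, and no algorithm tells them apart. Since a $\Sigma^0_2$-complete set is not recursively enumerable, no effectively checkable sufficient condition covers all tractable tasks.

The results have three limits. Our tasks are large and built for the purpose, so restricted specification languages may still admit a classification. For stochastic services we treat success with probability one, and we make no claim about computing the optimal probability or cost. Finally, Theorem~\ref{thm:universal} concerns sequential services only. For unrestricted services, we leave open which degrees occur besides those of the complete problems for the classes $\T_g$.

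\end{document}
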